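\documentclass[british]{article}
\usepackage[T1]{fontenc}
\usepackage{parskip}
\usepackage{mathtools,amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{babel}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{notation}[thm]{Notation}
\newtheorem{rem}[thm]{Remark}

\newcommand{\IR}{\mathbb{R}}
\newcommand{\IS}{\mathbb{S}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\IV}{\mathbb{V}}
\newcommand{\bN}{\boldsymbol{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\diag}{diag}
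\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Efficient Reconstruction of a Multi-group Curie-Weiss Model\\ in All Temperature Regimes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We estimate the coupling matrix of a Curie-Weiss model with $N$ voters in $M$ interacting groups from $n$ independent ballots. For two groups, Ballesteros, Franco Cordova, Guillen and Toth gave an estimator which is consistent at high temperature if first $n$ and then $N$ tends to infinity. At low temperature, they estimate only the limiting voting margins. We construct a single estimator of the whole matrix, for any $M$, whose computational cost does not depend on $N$. It is consistent for every coupling matrix and every fixed population. Its distribution is normal with the Cram\'er-Rao covariance up to an error $O(\ln n/\sqrt{n})$, uniformly in $N$ and across the critical temperature, on compact sets of parameters which avoid the closure of the set of phase coexistence. This closure is a null set, and we prove that no estimator has the same property near any of its points. We also determine the exact order of the estimation error in every direction.
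\end{abstract}

\section{Introduction}

The Curie-Weiss model is the simplest model of statistical mechanics with a phase transition. Its spins can be read as votes on a binary issue, and its coupling constant as the tendency of voters to agree with each other. The multi-group version \cite{CG} divides the population into $M$ groups and replaces the constant by a matrix $J$, which describes the influence within and between the groups. Limit theorems for the voting margins of the groups can be found in \cite{FC,KLSS,KT}.

The statistical problem is to recover $J$ from $n$ independent ballots of a population of size $N$. Likelihood theory for one group and one observation goes back to \cite{CoGi}; see \cite{MBCB} for recent work on Ising models on random graphs. Independent groups are treated in \cite{BMST,BNT1,BNT2}. For interacting groups, three lines of work are closest to ours.

Ballesteros, Franco Cordova, Guillen and Toth \cite[Theorem 5.1]{BFGT} consider two groups and a positive definite $J$. At high temperature, their estimator is asymptotically normal as $n\to\infty$ around a surrogate matrix, which in turn tends to $J$ as $N\to\infty$. At low temperature, they estimate the limiting voting margins but not $J$. Critical matrices are excluded. Fedele, Vernia and Contucci \cite{FVC,FV} derive large-population inversion formulas, which also apply at low temperature once the data have been clustered. They test the formulas numerically and observe that they fail at criticality. Finally, a general theorem of Dagan, Daskalakis, Dikkala and Kandiros \cite[Corollary 5]{DDDK} implies that, for bounded $J$ and comparable group sizes, the pseudolikelihood estimator has error $O(\sqrt{\ln(nN)/n})$ at every temperature. This bound grows with $N$ and provides no limit distribution.

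The present article determines where $J$ can be estimated efficiently and uniformly in $N$, and it gives an estimator which does so. The results, Theorems \ref{thm:main} and \ref{thm:shape}, improve on the above in three ways:
\begin{enumerate}
\item A single estimator covers any number of groups and every symmetric $J$, without knowledge of the regime. It converges to $J$ itself for each fixed population, and its cost does not depend on $N$.
\item Away from a closed null set $\cC$, it is asymptotically normal with the optimal covariance, and no relation between $n$ and $N$ is required. Its error is of order $n^{-1/2}$, with no logarithm of $N$. At low temperature, $M$ linear combinations of the couplings are even recovered at the rate $(nN)^{-1/2}$.
\item The exceptional set $\cC$ cannot be reduced by any choice of estimator.
\end{enumerate}
The last point concerns the efficient normal approximation and not consistency: the bound from \cite{DDDK} remains valid near $\cC$.

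The criterion we maximise is not new. It is the ranking form of noise-contrastive estimation \cite{GH,MC}, which is related to McFadden's sampling of alternatives \cite{McF}. Ma and Collins \cite{MC} proved that, for a fixed model, it approaches efficiency as the number of noise samples grows. Adaptive noise is studied in \cite{OLSL}. Here the model changes with $N$, and we show that a noise distribution built from a few observations works uniformly in $N$ and through the phase transition.

Section \ref{sec:model} presents the model and its phase diagram, and Section \ref{sec:sampling} the sampling assumptions. The estimator is defined in Section \ref{sec:estimation}. The results are stated in Section \ref{sec:results} and specialised to two groups in Section \ref{sec:two}. Section \ref{sec:proofs} contains the proofs, and the Appendix lists the results we quote.

\section{The Curie-Weiss Model}\label{sec:model}

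Fix $M\geq1$. Let $\bN=(N_1,\ldots,N_M)$ be the group sizes and $N\coloneqq\sum_\lambda N_\lambda$. We always assume $N_\lambda\geq2$, since otherwise the model does not depend on $J_{\lambda,\lambda}$. The proportions $\bN/N$ belong to $\Delta\coloneqq\{\alpha\in(0,1]^M:\sum_\lambda\alpha_\lambda=1\}$.

\begin{notation}
$\IS$ is the space of real symmetric $M\times M$ matrices with the inner product $\langle A,A'\rangle=\tr AA'$. Euclidean norms, including that of $\IS$, are written $|\cdot|$, and operator norms $\|\cdot\|$. Inequalities between symmetric operators refer to their quadratic forms, and $I$ is the identity. The symbol $\IV$ denotes variance. The positive constants $c,C$ may change from line to line and depend only on $M$ and on the set of parameters under consideration. We write $a\asymp b$ for $ca\leq b\leq Ca$.
\end{notation}

\begin{defn}\label{def:model}
For $J\in\IS$, the Curie-Weiss measure assigns to the votes $x_{\lambda,i}\in\{-1,1\}$, $\lambda\leq M$, $i\leq N_\lambda$, the probability
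\[
\IP_{J,\bN}(x)\coloneqq Z_{J,\bN}^{-1}\exp\Big(\tfrac12\,y^TJy\Big),\qquad y_\lambda\coloneqq\frac{1}{\sqrt{N_\lambda}}\sum_{i=1}^{N_\lambda}x_{\lambda,i}.
\]
Let $\beta$ be the largest eigenvalue of $J$. The \emph{high temperature}, \emph{critical} and \emph{low temperature} regimes are given by $\beta<1$, $\beta=1$ and $\beta>1$, respectively.
\end{defn}

For $M=2$ and $J>0$, this is the model of \cite{BFGT}.

\begin{defn}
Let $\iota(m)\coloneqq\sum_{j\geq1}\frac{m^{2j}}{2j(2j-1)}$ for $|m|\leq1$, so that $\iota'=\artanh$. The \emph{free energy} of $(J,\alpha)\in\IS\times\Delta$ is
\[
F(x)=F_{J,\alpha}(x)\coloneqq\sum_{\lambda}\alpha_\lambda\,\iota\big(x_\lambda/\sqrt{\alpha_\lambda}\big)-\tfrac12x^TJx,\qquad x\in\prod_\lambda\big[-\sqrt{\alpha_\lambda},\sqrt{\alpha_\lambda}\big].
\]
By a minimiser we always mean a global one. We call $(J,\alpha)$ a \emph{coexistence point} if $F$ has minimisers $z,z'$ with $z'\neq\pm z$. The closure in $\IS\times\Delta$ of the set of coexistence points is denoted by $\cC$.
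\end{defn}

If $\beta\leq1$, the only minimiser is $0$. If $\beta>1$, then $\min F<0$, and $0$ is not a minimiser.

\begin{prop}\label{prop:phase}
The following statements hold:
\begin{enumerate}
\item Every $F_{J,\alpha}$ has finitely many minimisers.
\item $(J,\alpha)\notin\cC$ if and only if either \textup{(a)} $\beta\leq1$ and $\dim\ker(I-J)\leq1$, or \textup{(b)} $F$ has exactly two minimisers $\pm z$ and $\nabla^2F(z)>0$.
\item For each $\alpha$, the set $\{J:(J,\alpha)\in\cC\}$ has Lebesgue measure zero.
\item $(J,\alpha)\notin\cC$ if $J$ has at most one eigenvalue in $[1,\infty)$, counted with multiplicity, or if $J$ is irreducible with non-negative off-diagonal entries. For $M=1$, $\cC$ is empty. For $M=2$,
\[
\cC=\{(J,\alpha):J_{1,2}=0,\ J_{1,1}\geq1,\ J_{2,2}\geq1\}.
\]
\end{enumerate}
\end{prop}

See Section \ref{sub:phase} for the proof.

\begin{notation}
Given a minimiser $z$, we set $v\coloneqq z/|z|$ if $\beta>1$. If $\beta\leq1$, we let $v$ be a unit eigenvector of $J$ for $\beta$. In both cases, $\Pi\coloneqq I-vv^T$.
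\end{notation}

\section{Sampling}\label{sec:sampling}

We observe $n$ i.i.d.\ configurations from $\IP_{J,\bN}$. Their normalised margins $Y^{(1)},\ldots,Y^{(n)}$, formed as in Definition \ref{def:model}, are sufficient for $J$. They are copies of a random vector $Y$ on the lattice $\Lambda\coloneqq\prod_\lambda N_\lambda^{-1/2}(N_\lambda+2\mathbb{Z})$ with mass function
\[
p(y)=Z_{J,\bN}^{-1}\,w(y)\,e^{y^TJy/2},\qquad w(y)\coloneqq\prod_\lambda\binom{N_\lambda}{(N_\lambda+\sqrt{N_\lambda}\,y_\lambda)/2}.
\]
Here $w(y)=0$ if $y_\lambda^2>N_\lambda$ for some $\lambda$. Stirling's bound $j!\asymp\sqrt{j+1}\,(j/e)^j$ shows that, wherever $w(y)>0$,
\begin{equation}\label{eq:stirling}
\begin{gathered}
p(y)\asymp\kappa_0\,\Theta(y)\,e^{-U(y)},\\
U(y)\coloneqq N\big(F(y/\sqrt N)-\min F\big),\qquad\Theta(y)\coloneqq\prod_\lambda\Big(1-\frac{y_\lambda^2}{N_\lambda}+\frac1{N_\lambda}\Big)^{-1/2}.
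\end{gathered}
\end{equation}
In this formula, $F=F_{J,\bN/N}$, the factor $\kappa_0$ does not depend on $y$, and the implied constants depend only on $M$.

\begin{defn}
The \emph{Fisher information} $\cI=\cI_{J,\bN}$ is the covariance operator of $\frac12YY^T$ on $\IS$. Its quadratic form and the standardised score are
\[
\cI[A]\coloneqq\langle A,\cI A\rangle=\IV\big(\tfrac12Y^TAY\big),\qquad g(y)\coloneqq\tfrac12\,\cI^{-1/2}\big(yy^T-\IE\,YY^T\big).
\]
\end{defn}

We have $\cI>0$, because the support of $Y$ is a product of sets with at least three points each, and a non-zero quadratic form is not constant on such a set. Our bounds will be uniform over the following sets of parameters.

\begin{defn}
An \emph{admissible family} $\cF$ consists of all pairs $(J,\bN)$ which satisfy one of the following conditions:
\begin{itemize}
\item[(A)] $(J,\bN/N)$ lies in a given compact subset of $(\IS\times\Delta)\setminus\cC$.
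\item[(B)] $\bN$ is a given vector, and $|J|\leq R$ for a given $R$.
\item[(C)] $|J|\leq R$ for a given $R$, $J$ is diagonal or has $\beta\leq1$, and $\min_\lambda N_\lambda\geq N_0$. The constant $N_0=N_0(M,R)$ is fixed in Section \ref{sub:uniform}.
\end{itemize}
\end{defn}

Type (A) is the main case. Type (B) allows every coupling matrix, and type (C) allows groups of very different sizes.

\begin{prop}\label{prop:score}
For every admissible family, there is a $K\geq1$ such that all its members satisfy $\cI\geq K^{-1}I$ and $\IE\,e^{|g(Y)|/K}\leq K$.
\end{prop}

\section{Estimation of $J$}\label{sec:estimation}

We hide each observation among $L-1$ artificial ones and choose the matrix which best identifies the genuine observations. The partition function cancels in this comparison. The artificial observations have to match the location and shape of the distribution of $Y$, which depend strongly on the regime. We therefore build their distribution from a small part of the sample.

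\begin{defn}\label{def:Q}
Given points $y^{(0)},\ldots,y^{(M)}\in\Lambda$, let $\Gamma$ be the lower triangular matrix with positive diagonal such that
\[
\Gamma\Gamma^T=I+\sum_{j=1}^M\big(y^{(j)}-y^{(0)}\big)\big(y^{(j)}-y^{(0)}\big)^T.
\]
For $y\in\Lambda$, put $\eta\coloneqq\Gamma^{-1}(y-y^{(0)})$, $\varepsilon_\lambda\coloneqq1/(\sqrt{N_\lambda}\,\Gamma_{\lambda,\lambda})$, and
\[
q(y)\coloneqq\prod_{\lambda=1}^M\frac{\arctan(\eta_\lambda+\varepsilon_\lambda)-\arctan(\eta_\lambda-\varepsilon_\lambda)}{\pi}.
\]
Let $k\coloneqq\lceil\ln^2n\rceil$ and $n'\coloneqq n-k(M+1)$. Divide the last $k(M+1)$ observations into $k$ blocks of length $M+1$. We define $Q$ as the average of the $k$ functions $q$ obtained from these blocks.
\end{defn}

The coordinate $\eta_\lambda$ depends only on $y_1,\ldots,y_\lambda$, and one lattice step in $y_\lambda$ changes it by $2\varepsilon_\lambda$. Summing over $y_M,\ldots,y_1$ in this order shows that $q$ is a positive probability mass function on $\Lambda$. It is sampled one coordinate at a time by rounding Cauchy variables.

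\begin{defn}\label{def:est}
Let $L\geq2$. For $t\leq n'$, set $Y^{(t,1)}\coloneqq Y^{(t)}$ and draw $Y^{(t,2)},\ldots,Y^{(t,L)}$ from $Q$, all independently. For $J'\in\IS$, let
\[
\ell(J')\coloneqq\sum_{t=1}^{n'}\ln\frac{W_{J'}(Y^{(t,1)})}{\sum_{l=1}^LW_{J'}(Y^{(t,l)})},\qquad W_{J'}(y)\coloneqq\frac{w(y)\,e^{y^TJ'y/2}}{Q(y)}.
\]
The function $\ell$ is concave. If $n'\geq1$ and $\ell(J')\to-\infty$ as $|J'|\to\infty$, the estimator $\hat J$ is any measurably chosen matrix with $\ell(\hat J)\geq\max\ell-1/n$. Otherwise, $\hat J\coloneqq0$.
\end{defn}

Probabilities involving $\hat J$ include the artificial observations. We need only one property of $Q$.

\begin{prop}\label{prop:dom}
For every admissible family, there is a $K\geq1$ such that, for all its members, $p\leq KQ$ holds on all of $\Lambda$ with probability at least $1-Ke^{-k/K}$.
\end{prop}

Propositions \ref{prop:score} and \ref{prop:dom} are proved in Section \ref{sub:uniform}.

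\section{Theoretical Results}\label{sec:results}

\begin{notation}
Let $\gamma$ be the standard normal distribution on $\IS$. For an estimator $\check J$ based on $n$ observations, set
\[
\delta_n(\check J;J,\bN)\coloneqq\sup_E\Big|\IP\Big(\sqrt n\,\cI^{1/2}(\check J-J)\in E\Big)-\gamma(E)\Big|,
\]
where $E$ ranges over the convex Borel subsets of $\IS$. We write $\mathrm{KL}$ for relative entropy.
\end{notation}

Thus $\delta_n$ is the distance from the normal distribution centred at the true matrix with the Cram\'er-Rao covariance $(n\cI)^{-1}$. The following theorem is our main result.

\begin{thm}\label{thm:main}
Let $\cF$ be an admissible family. There is a constant $C$ such that, for all $(J,\bN)\in\cF$ and all $n,L\geq2$, the following statements hold:
\begin{enumerate}
\item For $1\leq u\leq\ln n$, with probability at least $1-Ce^{-u}$,
\[
|\hat J-J|^2+\cI[\hat J-J]+\mathrm{KL}\big(\IP_{J,\bN}\,\|\,\IP_{\hat J,\bN}\big)\leq\frac{Cu}{n}.
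\]
\item $\displaystyle\delta_n(\hat J;J,\bN)\leq C\Big(\frac{\ln n}{\sqrt n}+\frac1L\Big)$.
\end{enumerate}
Conversely, let $O\subset\IS\times\Delta$ be an open set which intersects $\cC$.
\begin{enumerate}
\setcounter{enumi}{2}
\item For every $n$ and every estimator $\check J$, which may be randomised and may depend on $\bN$ and $O$,
\[
\sup\big\{\delta_n(\check J;J,\bN):(J,\bN/N)\in O\big\}\geq\tfrac12.
\]
\end{enumerate}
\end{thm}

See Section \ref{sub:main} for the proof. With $L=\lceil\sqrt n\rceil$, the bound in statement 2 is $C\ln n/\sqrt n$. Hence, a point $(J,\alpha)$ has a neighbourhood on which some estimator achieves $\delta_n\to0$ uniformly if and only if $(J,\alpha)\notin\cC$, and in that case $\hat J$ achieves it.

\begin{rem}
The covariance in statement 2 is optimal even if $(J,\bN)\in\cF$ varies with $n$. By Proposition \ref{prop:score}, for fixed $h\in\IS$ the log-likelihood ratio of $J+(n\cI)^{-1/2}h$ against $J$ equals $\langle h,n^{-1/2}\sum_tg(Y^{(t)})\rangle-|h|^2/2+O(n^{-1/2})$, and the normalised sum converges to $\gamma$. The model is therefore locally asymptotically normal, and $\gamma$ is the lower bound in the local asymptotic minimax theorem \cite[Chapter 3.11]{VW}.
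\end{rem}

The second theorem describes the size and shape of the error.

\begin{thm}\label{thm:shape}
The following statements hold:
\begin{enumerate}
\item Set $b\coloneqq(|\beta-1|+N^{-1/2})^{-1/2}$ and $\chi\coloneqq b^2+N(\beta-1)_+$. Uniformly over a family of type \textup{(A)} and over $A\in\IS$,
\[
\cI[A]\asymp|\Pi A\Pi|^2+\chi\,|\Pi Av|^2+b^2\chi\,(v^TAv)^2.
\]
\item Fix $(J,\alpha)\notin\cC$, let $z$ be a minimiser, and set $H\coloneqq\nabla^2F(z)=\diag\big(\frac{\alpha_\lambda}{\alpha_\lambda-z_\lambda^2}\big)-J$ and
\[
\bar H\coloneqq\begin{cases}I-J&\text{if }\beta\leq1,\\ H-Hzz^TH/(z^THz)&\text{if }\beta>1.\end{cases}
\]
Let $n,L,N\to\infty$ at arbitrary relative speeds with $\bN/N\to\alpha$. Then $\sqrt n(\hat J-J)$ converges in distribution to the centred normal distribution on $\IS$ with covariance operator $A\mapsto2\bar HA\bar H$.
\end{enumerate}
\end{thm}

See Section \ref{sub:shape} for the proof. Table \ref{tab:rates} lists the orders of the error which follow from statement 1 and Theorem \ref{thm:main}.

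\begin{table}[ht]
\centering\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|}
\hline
Regime & $\Pi(\hat J-J)\Pi$ & $\Pi(\hat J-J)v$ & $v^T(\hat J-J)v$\\ \hline\hline
$\beta<1$ fixed & $n^{-1/2}$ & $n^{-1/2}$ & $n^{-1/2}$\\ \hline
$|\beta-1|=O(N^{-1/2})$ & $n^{-1/2}$ & $n^{-1/2}N^{-1/4}$ & $(nN)^{-1/2}$\\ \hline
$\beta>1$ fixed & $n^{-1/2}$ & $(nN)^{-1/2}$ & $(nN)^{-1/2}$\\ \hline
\end{tabular}
\caption{Exact orders of the estimation error outside $\cC$}\label{tab:rates}
\end{table}

Finally, we record the computational cost. As one operation we count an arithmetic operation or comparison, rounding, the evaluation of an elementary function or a log-factorial, or the generation of a uniform random number.

\begin{lem}\label{lem:cost}
For fixed $M$, the estimator $\hat J$ can be computed from the margins with a number of operations bounded by a polynomial in $nL$ which depends neither on $\bN$ nor on the data.
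\end{lem}

See Section \ref{sub:cost} for the proof.

\section{The Case of Two Groups}\label{sec:two}

Let $M=2$, and fix $J\in\IS$ and $\epsilon>0$. By Proposition \ref{prop:phase}, the pairs $(J,\bN)$ with $N_1,N_2\geq\epsilon N$ are covered by finitely many admissible families: one of type (A) if $J_{1,2}\neq0$, and families of types (B) and (C) if $J_{1,2}=0$. Statements 1 and 2 of Theorem \ref{thm:main} therefore hold uniformly over these populations for \emph{every} $J$.

At low temperature with $J_{1,2}\neq0$, the quantities estimated in \cite{BFGT} are the products of $m_\lambda=z_\lambda/\sqrt{\alpha_\lambda}$. Through the equation $\nabla F(z)=0$, they determine $Jz$, and hence two of the three degrees of freedom of $J$. These are the two which $\hat J$ recovers at the rate $(nN)^{-1/2}$. For the third, let $v'$ be a unit vector orthogonal to $v$. Theorem \ref{thm:shape} gives
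\[
\sqrt n\,v'^T(\hat J-J)v'\xrightarrow{\ \mathrm d\ }\mathcal N\bigg(0,\,2\Big(\frac{\det H}{v^THv}\Big)^2\bigg).
\]
If $J_{1,2}=0$ and $J_{1,1},J_{2,2}>1$, formula \eqref{eq:fisher} below yields $\cI[A]\asymp N|A|^2+N^2A_{1,2}^2$. The error of $\hat J_{1,2}$ is then of order $1/(N\sqrt n)$, compared with $1/\sqrt n$ at high temperature.

\section{Proofs of the Results}\label{sec:proofs}

We first deduce Theorem \ref{thm:main} from the three propositions. Their proofs do not use the theorem.

\subsection{Proof of Theorem \ref{thm:main}}\label{sub:main}

\subsubsection{Statement 1}

In statements 1 and 2, we may assume that $n$ is large, since the other cases follow by increasing $C$. Let $K$ satisfy Propositions \ref{prop:score} and \ref{prop:dom}. Outside an event of probability at most $C/n$, we have $\omega\coloneqq p/Q\leq K$. We condition on the last $k(M+1)$ observations and assume this bound. The tuples $(Y^{(t,l)})_{l\leq L}$, $t\leq n'$, are then i.i.d. We write $(Y^1,\ldots,Y^L)$ for one of them.

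Its mass function is $\omega(y^1)\prod_lQ(y^l)$. Let $\cG$ be generated by the unordered collection of $Y^1,\ldots,Y^L$. Given $\cG$, the vector $Y^1$ is thus drawn from this collection with the weights $\pi_l\coloneqq\omega(Y^l)/\sum_j\omega(Y^j)$. Set
\[
\psi\coloneqq g(Y^1)-\IE[g(Y^1)\,|\,\cG],\qquad\varphi(\theta)\coloneqq\ln\IE\big[e^{\langle\theta,\psi\rangle}\,\big|\,\cG\big],
\]
and let $\Xi$ be the covariance operator of $\psi$. Then $\IE\psi=0$ and $\Xi\leq I$. The inequalities of Cauchy-Schwarz and Jensen give $\IE e^{|\psi|/(2K)}\leq K$.

We bound $\Xi$ from below by an argument known from iterated importance resampling \cite{ALV}. Let $f=\langle\theta,g\rangle$ with $|\theta|=1$, so that $\IV f(Y)=1$. Since $\IE\,\omega(Y^l)=1$ for $l\geq2$, Jensen's inequality yields
\begin{align*}
\langle\theta,\Xi\theta\rangle&=\frac12\,\IE\sum_{l=2}^L\pi_l\big(f(Y^1)-f(Y^l)\big)^2\\
&=\frac{L-1}2\sum_{y,y'}p(y)p(y')\big(f(y)-f(y')\big)^2\,\IE\frac1{\omega(y)+\omega(y')+\sum_{l\geq3}\omega(Y^l)}\geq\frac{L-1}{2K+L-2},
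\end{align*}
where $y,y'$ range over the support of $p$. Consequently,
\begin{equation}\label{eq:Xi}
\Xi\geq\frac{I}{2K},\qquad\|I-\Xi\|\leq\frac{2K}L.
\end{equation}

For $J'=J+\cI^{-1/2}\theta$, the function $W_{J'}$ is proportional to $\omega e^{\langle\theta,g\rangle}$. Writing $\psi_t,\varphi_t,\cG_t$ for the objects belonging to the $t$-th tuple, we obtain
\[
\cL(h)\coloneqq\ell\big(J+(n'\cI)^{-1/2}h\big)-\ell(J)=\langle h,\Psi\rangle-\sum_{t=1}^{n'}\varphi_t\big(h/\sqrt{n'}\big),\qquad\Psi\coloneqq\frac1{\sqrt{n'}}\sum_{t=1}^{n'}\psi_t.
\]
We have $\varphi_t(0)=0$ and $\nabla\varphi_t(0)=0$. The operator $V_t\coloneqq\nabla^2\varphi_t(0)$ is the conditional covariance of $\psi_t$, so $\IE V_t=\Xi$ and $\IE\|V_t\|^8\leq C$. The third derivative of $\varphi_t$ is a third central moment under a tilted conditional distribution, whose normalising constant $e^{\varphi_t}$ is at least $1$. For $|\theta|\leq1/(8K)$, its norm is therefore at most
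\[
R_t\coloneqq8\,\IE\big[|\psi_t|^3e^{|\psi_t|/(8K)}\,\big|\,\cG_t\big],\qquad\text{and}\qquad\IE R_t^2\leq C.
\]

Bernstein's inequality gives
\begin{equation}\label{eq:bern}
\IP\big(|\Psi|>C\sqrt u\big)\leq Ce^{-u},\qquad1\leq u\leq\ln n.
\end{equation}
With probability at least $1-C/n$, we have
\begin{equation}\label{eq:good}
|\Psi|\leq C\sqrt{\ln n},\qquad\Big\|\frac1{n'}\sum_tV_t-\Xi\Big\|\leq C\sqrt{\frac{\ln n}n},\qquad\frac1{n'}\sum_tR_t\leq C.
\end{equation}
The first bound is \eqref{eq:bern}, and the third is Chebyshev's inequality. For the second, replace $V_t$ by $0$ if $\|V_t\|>n^{1/4}$. This changes some term with probability at most $C/n$ and changes the mean by at most $Cn^{-7/4}$. Bernstein's inequality applies to the truncated terms.

On the event \eqref{eq:good},
\begin{equation}\label{eq:hess}
\|\nabla^2\cL(h)+\Xi\|\leq C\,\frac{\sqrt{\ln n}+|h|}{\sqrt n},\qquad|h|\leq\ln n.
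\end{equation}
On this ball, \eqref{eq:Xi} thus gives $-\nabla^2\cL\geq I/(4K)$, and so $\cL(h)\leq|\Psi||h|-|h|^2/(8K)$. In particular, $\cL<-1$ on the boundary of the ball. As $\cL$ is concave with $\cL(0)=0$, it tends to $-\infty$ at infinity, and $\{\cL\geq-1\}$ lies inside the ball. Let $h^*$ be its maximiser and $\hat h\coloneqq(n'\cI)^{1/2}(\hat J-J)$. From $\cL(h^*)\geq0$ and $\cL(\hat h)\geq\cL(h^*)-1/n$, we obtain
\begin{equation}\label{eq:hstar}
|h^*|\leq8K|\Psi|,\qquad|\hat h-h^*|^2\leq8K/n.
\end{equation}
Together with \eqref{eq:bern}, this proves the bound on $\cI[\hat J-J]=|\hat h|^2/n'$. The bound on $|\hat J-J|^2$ follows from $\cI\geq I/K$. The relative entropy is the value of the function $\theta\mapsto\ln\sum_yp(y)e^{\langle\theta,g(y)\rangle}$ at $\hat h/\sqrt{n'}$. By Proposition \ref{prop:score}, this function is at most $C|\theta|^2$ for $|\theta|\leq1/(2K)$.

\subsubsection{Statement 2}

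We keep the conditioning and work on the event \eqref{eq:good}. Since $\nabla\cL(0)=\Psi$ and $\nabla\cL(h^*)=0$, the bounds \eqref{eq:hess} and \eqref{eq:hstar} give $|\Psi-\Xi h^*|\leq C\ln n/\sqrt n$. As $n/n'=1+O(\ln^2n/n)$, it follows that
\[
\big|\sqrt n\,\cI^{1/2}(\hat J-J)-\Xi^{-1}\Psi\big|\leq\epsilon\coloneqq C\ln n/\sqrt n.
\]
By Theorem \ref{thm:BE}, the distribution of $\Xi^{-1}\Psi$ differs from $\mathcal N(0,\Xi^{-1})$ by at most $C/\sqrt n$ on convex sets. By \eqref{eq:Xi} and Pinsker's inequality, the total variation distance between $\mathcal N(0,\Xi^{-1})$ and $\gamma$ is at most $C/L$. We apply both facts to the outer and inner parallel sets $E^{\epsilon}$ and $E^{-\epsilon}$ of a convex set $E$, which are convex. Since $\gamma(E^\epsilon\setminus E^{-\epsilon})\leq C\epsilon$ by Theorem \ref{thm:BE}, the statement follows.

\subsubsection{Statement 3}

The idea is that a phase can be too rare to appear in the sample and still dominate the Fisher information.

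The set $O$ contains a coexistence point $(J,\alpha)$. Choose $A\in\IS$ such that $a(x)\coloneqq\frac12x^TAx$ is not constant on the minimisers of $F_{J,\alpha}$. By Proposition \ref{prop:phase}, it takes finitely many values $a_0<a_1<\cdots$ there. Let $N\to\infty$ with $\bN/N\to\alpha$, and consider the uniformly bounded variable $V\coloneqq a(Y/\sqrt N)$.

In \eqref{eq:stirling}, we have $2^{-M/2}\leq\Theta\leq N^{M/2}$, and the support has at most $(N+1)^M$ points. Hence, if the coupling matrices converge to some $J'$, the distance from $Y/\sqrt N$ to the minimisers of $F_{J',\alpha}$ tends to $0$ in probability. Now $F_{J+tA,\alpha}=F_{J,\alpha}-ta$. Its minimisers satisfy $a\geq a_1$ if $t>0$ and $a\leq a_0$ if $t<0$. By the intermediate value theorem, there are $t_N\to0$ such that
\[
\IP_{J+t_NA,\bN}\big(V>(a_0+a_1)/2\big)=\tfrac12
\]
for large $N$. Along a subsequence, the distribution of $V$ under these measures converges to a distribution $\nu$ on $\{a_0,a_1,\ldots\}$ with $\nu\{a_0\}=1/2$.

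Subtracting $sA/N$ from the coupling matrix multiplies the measure by $e^{-sV}/\IE e^{-sV}$. Let $\nu_s$ be the corresponding tilt of $\nu$, and let $\sigma_s^2>0$ be its variance. As $s\to\infty$, we have $\nu_s\{a_0\}\to1$ and $\sigma_s\to0$. Given $\epsilon>0$, we can thus choose $s_1$ and then $s_2$ such that $\nu_{s_1}$ and $\nu_{s_2}$ have total variation distance less than $\epsilon/n$, and $\sigma_{s_2}<\epsilon\sigma_{s_1}$. Set $J_i\coloneqq J+(t_N-s_i/N)A$, with Fisher information $\cI_i$. Note that $\cI_i[A]/N^2\to\sigma_{s_i}^2$. For large $N$ in the subsequence, both pairs $(J_i,\bN/N)$ lie in $O$, the two distributions of the sample have total variation distance at most $\epsilon$, and $\cI_2[A]\leq\epsilon^2\cI_1[A]$.

Write $\delta^{(i)}\coloneqq\delta_n(\check J;J_i,\bN)$, and consider the ellipsoid $E\coloneqq\{J':n\,\cI_1[J'-J_1]\leq R^2\}$. Under $J_1$, the event $\check J\in E$ has probability at least $\gamma\{|h|\leq R\}-\delta^{(1)}$. Every line parallel to $\cI_2^{1/2}A$ meets the convex set $\sqrt n\,\cI_2^{1/2}(E-J_2)$ in a segment of length at most $2R\sqrt{\cI_2[A]/\cI_1[A]}\leq2R\epsilon$. By Fubini's theorem, this set has $\gamma$-measure at most $R\epsilon$. Under $J_2$, the same event therefore has probability at most $R\epsilon+\delta^{(2)}$. We conclude that
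\[
\delta^{(1)}+\delta^{(2)}\geq\gamma\{|h|\leq R\}-R\epsilon-\epsilon.
\]
Let $\epsilon\to0$ and then $R\to\infty$. \qed

\subsection{Proof of Lemma \ref{lem:cost}}\label{sub:cost}

Drawing the artificial observations and evaluating $Q$ and $\ln w$ takes $O(nLk)$ operations. After discarding the points with $w=0$, we have $-\ell=\sum_t\ln\sum_le^{u_{t,l}}$ with known affine functions $u_{t,l}$ on $\IS$ and $u_{t,1}=0$. The convex function $\Phi\coloneqq\sum_t\max_lu_{t,l}\geq0$ satisfies
\[
\Phi\leq-\ell\leq\Phi+n\ln L.
\]
It is affine on each cell of an arrangement of at most $nL^2$ hyperplanes. As the dimension is fixed, we can enumerate the cells and compute the polyhedron $P\coloneqq\{\Phi\leq\min\Phi+n\ln L\}$ in polynomially many operations.

The set $P$ is bounded if and only if $\ell\to-\infty$ at infinity. In that case, $P$ contains the maximisers of $\ell$, and $\ell$ varies by at most $2n\ln L$ on $P$. By Theorem \ref{thm:cog}, $O(\ln(nL))$ steps of the centre of gravity method reach the accuracy $1/n$. Each step requires the value and gradient of $\ell$ at one point and the centroid of a polytope of fixed dimension, all of which have polynomial cost. \qed

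\subsection{Proof of Proposition \ref{prop:phase}}\label{sub:phase}

Since $\iota'$ diverges at $\pm1$, minimisers lie in the interior of the box and solve
\begin{equation}\label{eq:mf}
\sqrt{\alpha_\lambda}\,\artanh\big(z_\lambda/\sqrt{\alpha_\lambda}\big)=(Jz)_\lambda,\qquad\lambda\leq M.
\end{equation}
In particular, they stay away from the boundary, locally uniformly in $(J,\alpha)$. By compactness, the set of minimisers is upper semicontinuous in $(J,\alpha)$.

We use convexity in the squared coordinates, a device familiar from uniqueness proofs such as that in \cite{BBL}. Write
\begin{equation}\label{eq:rho}
F(x)=\tfrac12x^T(I-J)x+\sum_\lambda\rho_\lambda(x_\lambda^2),\qquad\rho_\lambda(u)\coloneqq\sum_{j\geq2}\frac{u^j}{2j(2j-1)\alpha_\lambda^{j-1}},
\end{equation}
and note that $\rho_\lambda''\geq1/6$. For a minimiser $z$, set $D\coloneqq\diag(2\rho_\lambda'(z_\lambda^2))\geq0$ and $G\coloneqq I-J+D$. Equation \eqref{eq:mf} says that $Gz=0$. Therefore,
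\begin{equation}\label{eq:breg}
F(x)-F(z)=\tfrac12x^TGx+\sum_\lambda\Big[\rho_\lambda(x_\lambda^2)-\rho_\lambda(z_\lambda^2)-\rho_\lambda'(z_\lambda^2)(x_\lambda^2-z_\lambda^2)\Big].
\end{equation}
The term in brackets is $\asymp(x_\lambda^2-z_\lambda^2)^2$, locally uniformly in $(J,\alpha)$. Also,
\begin{equation}\label{eq:H}
\nabla^2F(z)=G+\diag\big(4z_\lambda^2\rho_\lambda''(z_\lambda^2)\big).
\end{equation}

\begin{lem}\label{lem:growth}
Every pair which satisfies \textup{(a)} or \textup{(b)} has a neighbourhood on which $|z|^2\asymp(\beta-1)_+$ and, for all $x$ in the box,
\begin{equation}\label{eq:growth}
F(x)-F(z)\asymp|\Pi x|^2+\big((v^Tx)^2-|z|^2\big)^2+(1-\beta)_+(v^Tx)^2.
\end{equation}
In particular, $\pm z$ are the only minimisers throughout this neighbourhood.
\end{lem}

\begin{proof}
Near a pair satisfying (b), the Hessian is uniformly positive on two small balls, and $F-\min F\geq c$ outside them. Hence,
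\[
F(x)-F(z)\asymp\min_\pm|x\pm z|^2=|\Pi x|^2+(|v^Tx|-|z|)^2.
\]
Since $|z|\asymp\beta-1\asymp1$, both claims follow.

Near a pair satisfying (a), all eigenvalues of $I-J$ except the smallest are at least $c$. If $\beta\leq1$, then $z=0$, and \eqref{eq:rho} gives $F(x)\asymp(1-\beta)(v^Tx)^2+|\Pi x|^2+|x|^4$. This is equivalent to \eqref{eq:growth} because $|x|\leq1$.

If $\beta>1$, then $z\neq0$. As $G\geq I-J$, all eigenvalues of $G$ except the smallest are at least $c$. Since $Gv=0$, we get $x^TGx\asymp|\Pi x|^2$. Moreover,
\[
x_\lambda^2-z_\lambda^2=\big((v^Tx)^2-|z|^2\big)v_\lambda^2+O(|\Pi x|),\qquad\sum_\lambda v_\lambda^4\asymp1.
\]
Thus \eqref{eq:breg} implies \eqref{eq:growth}. Finally, $Gv=0$ gives $\beta-1\geq v^TDv\geq c|z|^2$, and $G\geq0$ gives $\beta-1\leq\|D\|\leq C|z|^2$.
\end{proof}

\subsubsection{Statement 1}

Infinitely many minimisers would accumulate at an interior point of the box. By Theorem \ref{thm:curve}, there would be a non-constant analytic curve $z(t)$ of solutions of \eqref{eq:mf}. Set
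\[
m_\lambda(t)\coloneqq z_\lambda(t)/\sqrt{\alpha_\lambda},\qquad h_\lambda(t)\coloneqq2\artanh m_\lambda(t)-2\artanh m_\lambda(0).
\]
After relabelling, let $h_1,\ldots,h_r$, $r\geq1$, be a maximal $\mathbb Q$-linearly independent subfamily. Every $e^{h_\lambda}$ is algebraic over $\mathbb C(e^{h_1},\ldots,e^{h_r})$. So is $m_\lambda$, which is a rational function of $e^{h_\lambda}$. So is $h_\lambda$, which by \eqref{eq:mf} is an affine function of $m_1,\ldots,m_M$. The field $\mathbb C(h_1,\ldots,h_r,e^{h_1},\ldots,e^{h_r})$ thus has transcendence degree at most $r$, contradicting Theorem \ref{thm:ax}.

\subsubsection{Statement 2}

By Lemma \ref{lem:growth}, each of (a) and (b) implies $(J,\alpha)\notin\cC$. Conversely, let $(J,\alpha)\notin\cC$ and keep $\alpha$ fixed. For matrices near $J$, the minimiser is unique up to sign, and hence continuous up to sign.

Let $\beta>1$, and suppose that $\nabla^2F(z)u=0$ for some $u\neq0$. By \eqref{eq:H}, $z^T\nabla^2F(z)z>0$, so $u$ is not parallel to $z$. Choose $a\perp z$ with $a^Tu\neq0$, and consider the free energies
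\[
F_{s,t}(x)\coloneqq F(x)-s(a^Tx)^2-t\,(a^Tx)(z^Tx)
\]
on a small half circle $s^2+t^2=\epsilon^2$, $s\geq0$. The point $z$ minimises none of them: the gradient at $z$ is non-zero if $t\neq0$, and the Hessian is negative in the direction $u$ if $t=0$. Hence, $\min F_{s,t}<F_{s,t}(z)=\min F$. A minimiser $x$ of $F_{s,t}$ must therefore have $a^Tx\neq0$. It also has $z^Tx\neq0$, being close to $\pm z$. So $(a^Tx)(z^Tx)$ is a continuous function without zeros on the half circle. At the two endpoints it has the sign of $t$, which is a contradiction. Thus (b) holds.

Let $\beta\leq1$, and suppose that $\ker(I-J)$ contains orthonormal vectors $u',u''$. Set $u_\vartheta\coloneqq u'\cos\vartheta+u''\sin\vartheta$ and, for a small $\epsilon>0$,
\[
J_{t,\vartheta}\coloneqq J+\epsilon\big((1-t)I+t\,u_\vartheta u_\vartheta^T\big),\qquad(t,\vartheta)\in[0,1]\times[0,\pi].
\]
These matrices have largest eigenvalue $1+\epsilon$, so their minimisers are non-zero. As the rectangle is simply connected, we can choose minimisers $z_{t,\vartheta}$ continuously. Since $J_{0,\vartheta}$ is constant, $z_{0,0}=z_{0,\pi}$. Since $J_{t,0}=J_{t,\pi}$ for all $t$, continuity gives $z_{1,0}=z_{1,\pi}$. But $u_\pi=-u_0$, so $u_\vartheta^Tz_{1,\vartheta}=0$ for some $\vartheta$. For this $\vartheta$, we get $\min F_{J_{1,\vartheta},\alpha}=F_{J,\alpha}(z_{1,\vartheta})\geq0$, which is impossible at low temperature. Thus (a) holds.

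\subsubsection{Statement 3}

The function $J\mapsto-\min F_{J,\alpha}$ is convex, and $\frac12zz^T$ is a subgradient for each minimiser $z$. Convex functions are differentiable almost everywhere, so the minimiser is unique up to sign for almost every $J$. The map $(x,J)\mapsto\nabla F_{J,\alpha}(x)$ is a submersion on $\{x\neq0\}$, because $A\mapsto Ax$ maps $\IS$ onto $\IR^M$. By the parametric form of Sard's theorem, all non-zero critical points are non-degenerate for almost every $J$. Finally, $\det(I-J)\neq0$ almost everywhere. So (a) or (b) holds for almost every $J$.

\subsubsection{Statement 4}

If $\beta\leq1$, both hypotheses imply (a), the second by the Perron-Frobenius theorem. Let $\beta>1$. We claim that $G\geq0$ with kernel $\IR z$. Under the first hypothesis, this follows from $G\geq I-J$ and $Gz=0$. Under the second, replacing the coordinates of $z$ by their absolute values does not increase $F$, so we may take them non-negative. For large $t$, $z$ is then a non-negative eigenvector of the irreducible non-negative matrix $tI-G$. It is hence the Perron vector, which proves the claim. Now \eqref{eq:breg} and \eqref{eq:H} yield (b).

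Let $M=2$. The substitution $x_2\mapsto-x_2$ changes the sign of $J_{1,2}$, so only diagonal matrices with $J_{1,1},J_{2,2}\geq1$ remain. If both entries equal $1$, the kernel of $I-J$ is two-dimensional. If exactly one does, the Hessian at the minimisers is singular. Otherwise, there are four minimisers. In each case, (a) and (b) fail. \qed

\subsection{Proof of Propositions \ref{prop:score} and \ref{prop:dom}}\label{sub:uniform}

For type (B), the support of $Y$ is a fixed finite set, $\cI$ is continuous and positive definite in $J$, and only finitely many positive functions $q$ can occur. Both propositions follow. The members of a family of type (A) with $\min_\lambda N_\lambda<N_0$ are covered by finitely many families of type (B). We may therefore restrict ourselves to types (A) and (C) with $\min_\lambda N_\lambda\geq N_0$, where $N_0$ is a sufficiently large constant.

\subsubsection{The Shape of the Distribution of $Y$}

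To each member we attach a symmetric matrix $B\geq cI$ and a set $\cM$ of at most $2^M$ centres:
\begin{itemize}
\item For type (A), let $B\coloneqq\Pi+b\,vv^T$ and $\cM\coloneqq\{\pm\sqrt Nz\}$, where $z$ minimises $F_{J,\bN/N}$ and $b$ is as in Theorem \ref{thm:shape}.
\item For type (C) with $\beta\leq1$, let $B\coloneqq\big(I-J+\diag(N_\lambda^{-1/2})\big)^{-1/2}$ and $\cM\coloneqq\{0\}$.
\item For the remaining members of type (C), $J$ is diagonal and the groups are independent. Each group is a model with $M=1$ from the family of type (A) given by $[-R,R]\times\{1\}$. Let $B$ be the diagonal matrix of their scales $b$, and let $\cM$ be the product of their sets of centres.
\end{itemize}
For $\mu\in\cM$, set
\[
\xi_\mu(y)\coloneqq B^{-1}(y-\mu),\qquad r(y)\coloneqq\min_{\mu\in\cM}|\xi_\mu(y)|,\qquad\kappa\coloneqq\frac1{\det B}\prod_\lambda\frac2{\sqrt{N_\lambda}}.
\]
The cells of the lattice $\xi_\mu(\Lambda)$ have volume $\kappa$ and diameter at most $C/\sqrt{N_0}$. For large $N_0$, comparison of Riemann sums with integrals gives
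\begin{equation}\label{eq:riemann}
\kappa\sum_{y\in\Lambda}e^{-a|\xi_\mu(y)|^2}\leq C_a,\qquad\kappa\,\#\{y:\xi_\mu(y)\in E\}\geq c,\qquad\kappa\sum_{|\xi_\mu(y)|\leq1}P(\xi_\mu(y))^2\geq c|P|^2.
\end{equation}
Here $a>0$ is fixed, $E$ is any ball of radius $1/(8M)$, and $P$ is any polynomial of degree at most two, with $|P|$ the Euclidean norm of its coefficients.

\begin{lem}\label{lem:profile}
We have $p(y)\leq C\kappa e^{-c\,r(y)^2}$ for all $y\in\Lambda$, and $p(y)\geq c\kappa$ if $r(y)\leq1$.
\end{lem}

\begin{proof}
The third case in the list above follows from the first by taking products. In the first two cases, we show that on the support
\begin{equation}\label{eq:U}
U\geq c\,r^2-C,\qquad\Theta\leq Ce^{U/2},
\end{equation}
and that all lattice points with $r\leq1$ belong to the support and satisfy $U\leq C$. By \eqref{eq:stirling}, this gives the lemma with $\kappa_0$ in place of $\kappa$. Summing over $y$ and using \eqref{eq:riemann} then shows $\kappa_0\asymp\kappa$.

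For type (A), compactness makes Lemma \ref{lem:growth} uniform over the family. With $u\coloneqq|v^Ty|-\sqrt N|z|$, we have $((v^Ty)^2-N|z|^2)^2\asymp u^2(N|z|^2+u^2)$. Hence,
\[
U(y)\asymp|\Pi y|^2+|\beta-1|u^2+\frac{u^4}N,\qquad\text{while}\qquad r(y)^2=|\Pi y|^2+|\beta-1|u^2+\frac{u^2}{\sqrt N}.
\]
The first bound in \eqref{eq:U} follows from $s^2\geq2s-1$ with $s=u^2/\sqrt N$. If $r(y)\leq1$, then $y/\sqrt N$ is within $N^{-1/4}$ of $\pm z$, so $w(y)>0$ and $U(y)\leq C$. The factor $\Theta$ is bounded unless $y/\sqrt N$ is close to the boundary of the box, where $U\geq cN$ and $\Theta\leq N^{M/2}$. This gives the second bound in \eqref{eq:U}.

For type (C) with $\beta\leq1$, formula \eqref{eq:rho} gives, with absolute constants,
\[
U(y)\asymp y^T(I-J)y+\sum_\lambda\frac{y_\lambda^4}{N_\lambda},\qquad\text{while}\qquad r(y)^2=y^T(I-J)y+\sum_\lambda\frac{y_\lambda^2}{\sqrt{N_\lambda}}.
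\]
The claims about $U$ and the support follow as before. The $\lambda$-th factor of $\Theta$ is bounded unless $y_\lambda^2\geq N_\lambda/2$. In that case, it is at most $\sqrt{N_\lambda}$, and $y_\lambda^4/N_\lambda\geq N_\lambda/4$. This gives $\Theta\leq Ce^{U/2}$.
\end{proof}

\subsubsection{Proposition \ref{prop:score}}

Let $f\neq0$ be a polynomial of degree at most two, and set $[f]\coloneqq\max_{\mu\in\cM}|f(\mu+B\,\cdot)|$, using the norm of the coefficients. Then $|f(y)|\leq C[f](1+r(y)^2)$. Lemma \ref{lem:profile} and \eqref{eq:riemann} yield
\[
\IE\exp\big(c|f(Y)|/[f]\big)\leq C,\qquad\IE f(Y)^2\asymp[f]^2.
\]
The coordinates of $g$ in an orthonormal basis are such polynomials and have second moment $1$. H\"older's inequality thus gives $\IE e^{c|g(Y)|}\leq C$. Next, apply the second relation to $f(y)=\frac12y^TAy-a$ and minimise over $a\in\IR$. We obtain
\begin{equation}\label{eq:fisher}
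\cI[A]\asymp|BAB|^2+\sum_{\mu\in\cM}|BA\mu|^2+\sum_{\mu,\mu'\in\cM}\big(\mu^TA\mu-\mu'^TA\mu'\big)^2.
\end{equation}
Since $B\geq cI$, this implies $\cI\geq cI$. \qed

\subsubsection{Proposition \ref{prop:dom}}

Fix $\mu\in\cM$. Call a block $y^{(0)},\ldots,y^{(M)}$ \emph{good} if $\xi_\mu(y^{(0)})$ is within $1/(8M)$ of $0$ and, for $j\geq1$, $\xi_\mu(y^{(j)})$ is within $1/(8M)$ of the $j$-th column of $I/2$. By Lemma \ref{lem:profile} and \eqref{eq:riemann}, a block is good with probability at least some constant $c_0>0$.

For a good block, the matrix $T$ with columns $\xi_\mu(y^{(j)})-\xi_\mu(y^{(0)})$ satisfies $\|T-I/2\|\leq1/4$. Since $\Gamma\Gamma^T=I+BTT^TB$, we get
\[
B^2/16\leq\Gamma\Gamma^T\leq CB^2.
\]
In the notation of Definition \ref{def:Q}, it follows that $|\eta|\leq4(|\xi_\mu(y)|+1)$ and $\prod_\lambda2\varepsilon_\lambda=\kappa\det B/\det\Gamma\geq c\kappa$. Also, $\|\Gamma^{-1}\|\leq1$ implies $\varepsilon_\lambda\leq1$. Therefore, for all $y\in\Lambda$,
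\[
q(y)\geq\prod_\lambda\frac{2\varepsilon_\lambda}{\pi\big(1+(|\eta|+1)^2\big)}\geq c\kappa\big(1+|\xi_\mu(y)|^2\big)^{-M}.
\]
By Hoeffding's inequality, with probability at least $1-2^Me^{-c_0^2k/2}$ there are at least $c_0k/2$ good blocks for every $\mu\in\cM$. On this event, $Q\geq c\kappa(1+r^2)^{-M}\geq cp$ by Lemma \ref{lem:profile}. \qed

\subsection{Proof of Theorem \ref{thm:shape}}\label{sub:shape}

\subsubsection{Statement 1}

For bounded $N$, both sides are $\asymp|A|^2$. Otherwise, use \eqref{eq:fisher} with $\cM=\{\pm\mu\}$, $\mu=\sqrt Nz$. The last sum vanishes, and
\[
|BAB|^2+|BA\mu|^2=|\Pi A\Pi|^2+(2b^2+|\mu|^2)|\Pi Av|^2+b^2(b^2+|\mu|^2)(v^TAv)^2.
\]
By Lemma \ref{lem:growth}, $b^2+|\mu|^2\asymp\chi$.

\subsubsection{Statement 2}

By Theorem \ref{thm:main}, it suffices to show that $\cI^{-1}$ converges to $A\mapsto2\bar HA\bar H$. Below, $\mu$, $v$ and $\Pi$ belong to $(J,\bN/N)$ and are chosen such that $v$ converges.

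On each set $\{r\leq R\}$, Stirling's formula shows that $p$ is proportional to $(1+o(1))e^{-U}$. Lemma \ref{lem:profile} provides uniform Gaussian tails. A Taylor expansion of $U$ therefore gives the following familiar limits (cf.\ \cite{FC,KLSS,KT}), with convergence of all moments:
\begin{itemize}
\item If $\beta<1$, then $Y$ converges to $\mathcal N(0,H^{-1})$.
\item If $\beta>1$, let $\zeta\coloneqq Y-\mu$ if $v^TY\geq0$ and $\zeta\coloneqq-Y-\mu$ otherwise. Then $\zeta$ converges to $\mathcal N(0,H^{-1})$.
\item If $\beta=1$, then $s\coloneqq N^{-1/4}v^TY$ and $\zeta\coloneqq\Pi Y$ converge jointly to the density on $\IR\times v^\perp$ proportional to $\exp\big(-s^4\sum_\lambda v_\lambda^4/(12\alpha_\lambda)-\frac12\zeta^TH\zeta\big)$.
\end{itemize}
For a centred normal vector $X$ with covariance $\Sigma>0$, we have $\IV(\frac12X^TAX)=\frac12\tr(A\Sigma A\Sigma)$. The inverse of the corresponding operator is $A\mapsto2\Sigma^{-1}A\Sigma^{-1}$. This settles the case $\beta<1$.

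Let $\beta\geq1$, and decompose $A=A_0+A_1$ orthogonally with $A_0\coloneqq\Pi A\Pi$. Then $Y^TA_0Y=\zeta^TA_0\zeta$. Consider the centred and standardised version of $Y^TA_1Y$. If $\beta>1$, it is linear in $\zeta$ up to $o(1)$ in mean square, because $|A_1\mu|\asymp\sqrt N|A_1|$. If $\beta=1$, it is an affine function of $s^2$ and $s\zeta$. In both cases, the coefficients are bounded by statement 1. By the limits above, its correlation with $\zeta^TA_0\zeta$ tends to $0$ uniformly in $A$. Hence,
\[
\cI[A]=(1+o(1))\big(\cI[A_0]+\cI[A_1]\big),\qquad\cI[A_1]\geq c\sqrt N\,|A_1|^2.
\]
Moreover, $\cI[A_0]=\frac12\tr(A_0\Sigma A_0\Sigma)+o(|A_0|^2)$, where $\Sigma$ is the limiting covariance of $\Pi\zeta$. The inverse of $\Sigma$ on its range, extended by zero, is $\bar H$. This is immediate for $\beta=1$, and it is the Schur complement formula for $\beta>1$. Inverting the two blocks separately gives the claim. \qed

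\appendix

\section*{Appendix}

\section{Auxiliary Results}

\begin{thm}[Normal Approximation on Convex Sets \cite{Ben,Ball}]\label{thm:BE}
Let $X_1,\ldots,X_n$ be i.i.d.\ centred random vectors in $\IR^d$ with covariance $I$, and let $\gamma$ be the standard normal distribution on $\IR^d$. There is a constant $C_d$ such that, for every convex Borel set $E$ and every $\epsilon>0$,
\[
\Big|\IP\Big(n^{-1/2}\sum_tX_t\in E\Big)-\gamma(E)\Big|\leq\frac{C_d\,\IE|X_1|^3}{\sqrt n},\qquad\gamma(E^\epsilon\setminus E^{-\epsilon})\leq C_d\,\epsilon.
\]
Here $E^\epsilon$ is the set of points within distance $\epsilon$ of $E$, and $E^{-\epsilon}$ is the set of points whose closed $\epsilon$-ball lies in $E$.
\end{thm}

\begin{thm}[Centre of Gravity Method {\cite[Theorem 2.1]{Bub}}]\label{thm:cog}
Let $f$ be a continuous convex function on a convex body in $\IR^d$ with values in $[-a,a]$. Repeatedly cut the body at its centroid along the hyperplane orthogonal to a subgradient there, keeping the part which contains the minimisers. The best of the first $j$ centroids has a value of at most $\min f+2a(1-1/e)^{j/d}$.
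\end{thm}

\begin{thm}[Curve Selection \cite{Loj}]\label{thm:curve}
If $z$ is a non-isolated point of the common zero set of finitely many real analytic functions, then this set contains a non-constant real analytic curve $z(t)$, $|t|<\epsilon$, with $z(0)=z$.
\end{thm}

\begin{thm}[Ax \cite{Ax}]\label{thm:ax}
Let $h_1,\ldots,h_r\in t\,\mathbb C[[t]]$, $r\geq1$, be linearly independent over $\mathbb Q$. Then $\mathbb C(h_1,\ldots,h_r,e^{h_1},\ldots,e^{h_r})$ has transcendence degree at least $r+1$ over $\mathbb C$.
\end{thm}

\end{document}
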